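# The Minimum Energy of Unreliable Memories for Finely Sampled Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a recursive filter can perform when its state is kept in an unreliable memory. A fixed linear Gaussian model is measured $N$ times over a fixed interval, with noise variance proportional to $N$, and we study the final estimation error as $N\to\infty$. Computations within a step are reliable and unrestricted. We show that, for any memory, the error is governed by one integer $r$: the number of real values that the memory can hold for a single step with mean squared error about $1/N$. Outside transition windows, the best filter performs like a Kalman–Bucy filter that may observe $r$ linear combinations of the measurements at a time. The trade-off between error and per-step energy is therefore a staircase. For cells with Gaussian read noise of variance $1/(2a)$, the steps are located at $(\gamma_r/a)\ln N$ to first order, where $\gamma_1=3$ and $\gamma_r=(1+\sqrt{r/2})^2$ for $r\ge2$. For cells with flip probability $\exp(-ae)$ at energy $e$, we locate the steps at order $\ln N$, with explicit bounds on the constants.

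## I. Introduction

Recursive estimators such as the Kalman filter must carry a state from each measurement to the next. In embedded systems, this storage can cost much more energy than the arithmetic [1]. Supplying less energy to a memory makes it less reliable, and the resulting trade-off was optimized across the bits of a word in [2]. Kern, Dupraz, Aïssa-El-Bey, Varshney and Leduc-Primeau [3] applied this approach to a fixed-point Kalman filter. They minimized the memory energy under a constraint on the final error covariance, and saved more than half of the energy of a uniform allocation.

The optimization in [3], like classical roundoff analyses [4], fixes both the form of the filter and the number representation. It leaves open how much energy the estimation task itself requires. A designer could store a different statistic, protect it with a code, update it nonlinearly, or discard some measurements.

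Limits that hold for all algorithms are known mainly for reliable memories [5]. Braverman, Garg and Woodruff [6] showed that approximating a sum of $N$ random signs takes order $\log N$ bits. The closest work is that of Wu, Wang and Deng [7], who found the minimax risk for a static Gaussian mean up to constant factors. They bound the retained Fisher information by a linear function of the number of bits. Order-optimal state sizes for hidden Markov models appear in [8], and linear Gaussian problems with information-limited or noisy internal states were studied in [9], [10]. Separately, Burnashev [11] found the optimal mean squared error exponent for sending one real number once over a Gaussian channel. None of these works gives the limit for a filter that must pass its whole state through a noisy memory at every step.

Here, we find this limit in the regime where many weak measurements must be accumulated. As in [3], only the memory is faulty, the time index is known, and the error is evaluated at the last step. Our contributions are as follows.

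1. For every linear Gaussian model and every memory, we reduce filtering to the problem of storing a vector once (Theorem 1). If $r$ real values can be stored with error $o(1/N)$, the filter can match any schedule that observes $r$ measurement combinations at a time. If storing $r+1$ values incurs error at least $N^{-1+\eta}$ for some fixed $\eta>0$, no filter does asymptotically better.
2. We deduce the minimum per-step energy as $N\to\infty$, for every fixed error target strictly between two levels of the staircase (Corollaries 1 and 2). It is exact to first order for Gaussian cells, and exact up to an explicit factor for the cells of [3].

For example, with a scalar measurement and Gaussian cells there is a single threshold at $(3/a)\ln N$, whatever the state dimension. Any fixed factor above it suffices to match the Kalman filter asymptotically. Any fixed factor below it, no filter is asymptotically better than ignoring the measurements.

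The main difficulty is the converse. Bounds that are linear in the stored information cannot produce a staircase, and they see a memory only through its capacity. We instead extract an explicit storage code from any filter that performs too well.

Section II presents the model. Section III proves the error characterization, and Section IV solves the energy optimization problem. Section V gives examples.

## II. System Model

We first describe the estimation problem, then the filters and memories under consideration.

### A. Kalman filter

The state $x(t)\in\mathbb R^c$, $0\le t\le1$, satisfies
$$dx=Fx\,dt+du,\qquad x(0)\sim\mathcal N(0,P_0),$$
where $u$ is an independent Brownian motion with covariance matrix $Q$. The measurements are
$$y_k=Hx(k/N)+\sqrt N\,g_k\in\mathbb R^d,\qquad k=1,\dots,N,$$
where the $g_k\sim\mathcal N(0,I)$ are independent of each other and of $x$. This is the model of [3] with whitened measurement noise, scaled so that the total information stays fixed as $N$ grows. The matrices $F,H,Q,P_0$ are fixed and arbitrary.

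For $r\in\{0,\dots,d\}$, let $\mathcal P_r$ be the set of measurable schedules $\Pi(t)$ of symmetric $d\times d$ matrices with
$$0\preceq\Pi(t)\preceq I,\qquad \operatorname{tr}\Pi(t)\le r .$$
The matrices satisfying these constraints form the convex hull of the orthogonal projections of rank at most $r$. The Kalman–Bucy filter [12] that observes $\Pi^{1/2}Hx$ in unit white noise has final error covariance $P_\Pi=P(1)$, where
$$\dot P=FP+PF^\top+Q-PH^\top\Pi HP,\qquad P(0)=P_0 .$$
We define
$$D_r=\inf_{\Pi\in\mathcal P_r}\operatorname{tr}P_\Pi .$$
Thus $D_0$ is the error without measurements and $D_d$ is the error of the full filter. The intermediate values solve a sensor scheduling problem of the type studied in [13].

### B. Implementation with an unreliable memory

A *memory* is a Markov kernel from a set of admissible words to a set of readouts, both standard Borel spaces. Let $\mathcal M$ be a family of memories. A *filter over $\mathcal M$* selects in advance one memory from $\mathcal M$ for each step.

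At step $k$, the filter computes a word $z_k$ from the previous readout $w_{k-1}$, the measurement $y_k$ and fresh private randomness. The memory then produces $w_k$ from $z_k$, with fresh noise. The initial readout $w_0$ is constant, and the update maps may depend on $k$ and $N$. The estimate $\tilde x$ is a square-integrable function of $w_N$, with error matrix
$$\Sigma_N=\mathbb E\big[(x(1)-\tilde x)(x(1)-\tilde x)^\top\big].$$

A technology associates with each energy budget $E$ a family $\mathcal M_E$, increasing in $E$. The budget applies to every step and every word. We use two examples, each with any finite number of independent cells.

- **Bit-flip cells [3].** Cell $b$ receives energy $e_b\ge e_{\rm thres}\ge(\ln2)/a$ and flips with probability $\exp(-ae_b)$. The constraint is $\sum_be_b\le E$.
- **Gaussian cells.** A real vector $z$ with $|z|^2\le E$ is written, and is read with added noise $\mathcal N(0,I/(2a))$. Reading the sign of a cell written with $\pm\sqrt e$ gives a flip probability $\exp(-ae+O(\ln e))$ for large $e$, so the exponential law is the same.

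### C. Storing a vector for one step

For $r\ge1$, define
$$\Delta_r(\mathcal M)=\inf\ \sup_{v\in[0,1]^r}\mathbb E|\hat v-v|^2 .$$
The infimum is over memories in $\mathcal M$, deterministic encoders $v\mapsto z$, and decoders $w\mapsto\hat v$. This quantity involves neither the dynamical model nor any recursion.

## III. Error Analysis

The following theorem is our main result.

**Theorem 1.** *Fix the model and $r\in\{0,\dots,d\}$. Let $\mathcal M_N$ be arbitrary families of memories, and let $N\to\infty$, possibly along a subsequence.*

*(a) Suppose that $r=0$ or $N\Delta_r(\mathcal M_N)\to0$. For every $\Pi\in\mathcal P_r$, there are filters over $\mathcal M_N$ with $\Sigma_N\preceq P_\Pi+o(1)I$.*

*(b) Suppose that $r=d$, or that $\Delta_{r+1}(\mathcal M_N)\ge N^{-1+\eta}$ for some fixed $\eta>0$ and all large $N$. For any filters over $\mathcal M_N$, there are $\Pi_N\in\mathcal P_r$ with $\Sigma_N\succeq P_{\Pi_N}-o(1)I$.*

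*When both hypotheses hold, the infimum of $\operatorname{tr}\Sigma_N$ over filters converges to $D_r$.*

We prove (b) in Sections III-A to III-C, and (a) in Section III-D. Matrix norms are Frobenius norms.

### A. Error propagation model

Fix a filter. Let $\mathcal F_k$ be generated by the whole trajectory $x(\cdot)$ and by $(g_l,z_l,w_l)_{l\le k}$. For $i<k$, define
$$\xi_{i,k}=\mathbb E[g_{i+1}+\dots+g_k\mid\mathcal F_i,w_k],\qquad 
A_{i,k}=\frac{\mathbb E[\xi_{i,k}\xi_{i,k}^\top\mid\mathcal F_i]}{k-i},$$
and set $\xi_{i,i}=0$. Then $\mathbb E[\xi_{i,k}\mid\mathcal F_i]=0$ and $0\preceq A_{i,k}\preceq I$. The matrix $A_{i,k}$ measures the fraction of the Fisher information of the block that survives in the memory. Conditional scores of this kind are also used in [7].

Given $x(\cdot)$ and $w_k$, everything produced after step $k$ is independent of $\mathcal F_k$. Hence, for $i=i_0<\dots<i_n=k$,
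$$\mathbb E\Big[\sum_{i_{l-1}<h\le i_l}g_h\ \Big|\ \mathcal F_i,w_{i_1},\dots,w_{i_n}\Big]=\xi_{i_{l-1},i_l}. \tag{1}$$
By the tower rule,
$$\xi_{i,k}=\mathbb E[X_1+\dots+X_n\mid\mathcal F_i,w_k], \tag{2}$$
where each $X_l$ may be either the $l$-th block sum or $\xi_{i_{l-1},i_l}$. In both cases the $X_l$ are martingale differences. We record three consequences, with all expectations conditional on $\mathcal F_i$.

First, suppose that the $n$ pieces have equal length, and write $A^{(l)}=A_{i_{l-1},i_l}$. Jensen's inequality gives
$$A_{i,k}\preceq\frac1n\sum_l\mathbb EA^{(l)}. \tag{3}$$

Second, let $S_l=\xi_{i_0,i_1}+\dots+\xi_{i_{l-1},i_l}$. By (2),
$$\mathbb E|S_l-\xi_{i,i_l}|^2=\mathbb E|S_l|^2-\mathbb E|\xi_{i,i_l}|^2 .$$
This is nondecreasing in $l$, since (2) also gives $\mathbb E|\xi_{i,i_{l+1}}|^2\le\mathbb E|\xi_{i,i_l}|^2+\mathbb E|\xi_{i_l,i_{l+1}}|^2$. Comparing with $l=n$ yields, for equal pieces,
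$$\mathbb E|S_l-\xi_{i,i_l}|^2\le(k-i)\operatorname{tr}\Big(\frac1n\sum_{l'}\mathbb EA^{(l')}-A_{i,k}\Big). \tag{4}$$

Third, define the losses $\ell_h=\mathbb E|\xi_{i,h-1}|^2+d-\mathbb E|\xi_{i,h}|^2\ge0$. Their sum over $i<h\le k$ is at most $d(k-i)$. For $i\le k\le k'$, (2) shows that $\xi_{i,k}+\sum_{k<h\le k'}g_h-\xi_{i,k'}$ has second moment $\sum_{k<h\le k'}\ell_h$. Therefore
$$\mathbb E|\xi_{i,k'}-\xi_{i,k}|^2\le2d(k'-k)+2\sum_{k<h\le k'}\ell_h. \tag{5}$$

### B. From a filter to a storage code

We now show that retaining slightly more than $m-1$ units of Fisher information per step already requires the ability to store $m$ real values.

**Proposition 1.** *For all $\delta>0$ and $0<\eta<1/8$, there are integers $\Lambda\ge2$ and $J_0$, depending only on $d,\delta,\eta$, with the following property. Let $1\le m\le d$ and $L=\Lambda^J$ with $J\ge J_0$. If a filter over $\mathcal M$ has $\operatorname{tr}A_{i,i+L}\ge m-1+\delta$ with positive probability, then*
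$$\Delta_m(\mathcal M)\le L^{-1+8\eta}.$$

The proof examines a random step at all time scales, in the spirit of the local entropy averages of [14]. At most scales, $\xi$ is nearly Gaussian. With probability bounded away from zero, its covariance has rank at least $m$ at every scale. We select well-separated values at these scales and assemble them into a tree code.

*Proof.* Condition on a value of $\mathcal F_i$ for which the trace inequality holds, and shift time so that $i=0$. Constants $C$ depend only on $d,\delta,\eta$, while $C_\Lambda$ may also depend on $\Lambda$.

**Step 1: a submartingale across scales.** Draw $T$ uniformly from $\{1,\dots,L\}$, independently of the filter. For $0\le j\le J$, put
$$L_j=\Lambda^{J-j},\qquad k_j=L_j\lfloor(T-1)/L_j\rfloor,\qquad A_j=A_{k_j,k_j+L_j}.$$
Let $\mathcal H_j$ consist of $k_j$ and the history up to step $k_j$. By (3),
$$\mathbb E[A_{j+1}\mid\mathcal H_j]\succeq A_j .$$

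Call level $j$ *active* if $\operatorname{tr}A_j\ge m-1+\delta/2$. Stopping the submartingale $\operatorname{tr}A_j\le d$ at the first inactive level gives
$$\Pr(\text{all levels are active})\ge\delta/(2d). \tag{6}$$
At an active level, $A_j$ has at least $m$ eigenvalues that are at least $\delta/(2d)$, because $A_j\preceq I$.

For an integer $s\ge1$, we have $\mathbb E\operatorname{tr}\big(A_j(A_{j+s}-A_j)\big)\ge0$. Hence $\mathbb E\|A_{j+s}-A_j\|^2\le\mathbb E\|A_{j+s}\|^2-\mathbb E\|A_j\|^2$, and
$$\sum_{j=0}^{J-s}\mathbb E\|A_{j+s}-A_j\|^2\le sd. \tag{7}$$

**Step 2: most active levels carry many labels.** For $0\le j<J$, define
$$V_j=\xi_{k_j,k_{j+1}},\qquad Z_j=\xi_{k_j,T-1},\qquad 
\lambda_j^2=\Lambda^\eta L_{j+1},\qquad \nu=\Lambda^{-(1-2\eta)m/2}.$$
Averaging (5) over $T$ gives
$$\mathbb E|Z_j-V_j|^2\le4dL_{j+1},\qquad \mathbb E|\xi_{k_j,T}-Z_j|^2\le4d. \tag{8}$$

Partition $\mathbb R^d$ into grid cubes of side $\lambda_j$. The *label* at level $j$ is the cube containing $V_j$. A cube is *heavy* if its conditional probability, given $\mathcal H_j$ and $k_{j+1}$, exceeds $\nu$. Level $j$ is *good* if its label is not heavy and $|Z_j-V_j|\le\lambda_j$. By (8), the second condition fails with probability at most $4d\Lambda^{-\eta}$.

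To bound the probability of a heavy label, let $j\le J-s$. Condition on $\mathcal H_j$, with level $j$ active, and on $k_{j+1}=k_j+qL_{j+1}$. Here $q$ is uniform on $\{0,\dots,\Lambda-1\}$. Put
$$\sigma_j=\mathbb E\big[\|A_{j+s}-A_j\|\mid\mathcal H_j\big].$$
There are at most $1/\nu$ heavy cubes. By mollification, choose $0\le f\le1$ that equals one on their union and vanishes outside its $\lambda_j$-neighborhood, with derivatives of order $h\le3$ bounded by $C\lambda_j^{-h}$.

Split the level-$j$ block into $\Lambda^s$ pieces of length $L_{j+s}$. Let $S$ be the sum of the variables $\xi$ of the pieces that end by $k_{j+1}$. By (4), $\mathbb E|S-V_j|^2\le CL_j\sigma_j$, so
$$|\mathbb Ef(V_j)-\mathbb Ef(S)|\le C_\Lambda\sqrt{\sigma_j}.$$

The summands of $S$ are martingale differences with conditional covariances $L_{j+s}A^{(l)}$. Their conditional third absolute moments are at most $CL_{j+s}^{3/2}$, by Jensen's inequality. Following Lindeberg's method, replace them one at a time, starting from the last, by independent $\mathcal N(0,L_{j+s}A_j)$ vectors. By Taylor's formula, the $l$-th replacement changes $\mathbb Ef$ by at most
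$$C\lambda_j^{-2}L_{j+s}\,\mathbb E\|A^{(l)}-A_j\|+C\lambda_j^{-3}L_{j+s}^{3/2}.$$
Summing, and using that $\sigma_j$ is bounded, we obtain
$$\mathbb Ef(V_j)\le\mathbb Ef(G)+C_\Lambda\big(\sqrt{\sigma_j}+\Lambda^{-s/2}\big),\qquad G\sim\mathcal N(0,qL_{j+1}A_j).$$

Since $A_j$ has $m$ eigenvalues bounded below, for $q\ge1$ we have
$$\mathbb Ef(G)\le\frac C\nu\Big(\frac{\lambda_j^2}{qL_{j+1}}\Big)^{m/2}=C\Big(\frac{\Lambda^{1-\eta}}q\Big)^{m/2}.$$
This is at most $C\Lambda^{-\eta/4}$ unless $q<\Lambda^{1-\eta/2}$, an event of probability at most $2\Lambda^{-\eta/2}$. Together with (7), this shows that the expected fraction of levels that are active but not good is at most
$$C\Lambda^{-\eta/4}+C_\Lambda\big((sd/J)^{1/4}+\Lambda^{-s/2}\big)+s/J .$$
Choose $\Lambda$, then $s$, then $J_0$ large enough that this is at most $\eta\delta/(8d)$. We also require $6^d+1\le\Lambda^\eta$.

Next, let $\rho_j$ be the conditional probability that $|\xi_{k_j,T}-Z_j|>\lambda_j$, given $T$ and everything up to the writing of $z_T$. Only the readout $w_T$ is then random. By (8), $\mathbb E\rho_j\le4d/L_{j+1}$. Hence
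$$\rho_j\le L^\eta/L_{j+1}\quad\text{for all }j<J \tag{9}$$
holds except with probability $4dJL^{-\eta}$, which is at most $\delta/(8d)$ for large $J_0$.

By (6) and Markov's inequality, with probability at least $\delta/(4d)$, both (9) holds and at least $(1-\eta)J$ levels are good. Fix a value of $T$ for which this remains true conditionally. This also fixes the memory used at step $T$.

**Step 3: a tree of histories.** For each level, record whether it is good and, if so, the grid coordinates of its label modulo 6. There are at most $(6^d+1)^J\le L^\eta$ possible records. Fixing the most likely record gives an event $\mathcal G$ with
$$\Pr(\mathcal G)\ge\frac\delta{4d}L^{-\eta},$$
on which (9) holds and the good levels form a fixed set $\mathcal J$ with $|\mathcal J|\ge(1-\eta)J$. Distinct labels in the same residue class are at distance at least $5\lambda_j$.

A *node* at level $j$ is a history up to step $k_j$, and its children are its extensions up to step $k_{j+1}$. A *leaf* extends a level-$J$ node by $(g_T,z_T)$. Let $\pi(o)$ be the probability of $\mathcal G$ given the node $o$, computed from the transition kernels. For $o$ at level $j$, set
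$$n(o)=\big\lceil\pi(o)\,\nu^{-|\mathcal J\cap[j,J)|}\big\rceil .$$

We claim that if $\pi(o)>0$, there is a subtree rooted at $o$ with the following properties.

- It has exactly $n(o)$ leaves, all in $\mathcal G$.
- It branches only at levels in $\mathcal J$, where siblings have distinct labels in the prescribed class.
- Each of its nodes $o'$ has at most $n(o')$ leaves below it.

We argue by backward induction. At level $J$, choose one leaf in $\mathcal G$. At a level outside $\mathcal J$, choose one child whose value of $\pi$ is at least $\pi(o)$. At a level in $\mathcal J$, consider each non-heavy label of the prescribed class that has positive probability. Choose one child with that label whose value of $\pi$ is at least the conditional mean of $\pi$ given the label. Every such label has probability at most $\nu$, so
$$\sum_{\text{chosen }o'}\pi(o')\ge\pi(o)/\nu .$$
In the last two cases, the subtrees of the chosen children contain at least $n(o)$ leaves in total. Deleting the surplus proves the claim.

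For large $J_0$, the tree obtained at the root has
$$M\ge\frac\delta{4d}L^{-\eta+(1-\eta)(1-2\eta)m/2}\ge L^{(1-6\eta)m/2} \tag{10}$$
leaves. Each node at level $j$ has at most $2L_j^{m/2}$ leaves below it.

**Step 4: the code.** To store a leaf, write its word $z_T$. The decoder starts at the root. At a node of level $j\in\mathcal J$, it evaluates $\xi_{k_j,T}$, which is a function of that node and the readout, and moves to the child whose $V_j$ is nearest. At other levels it moves to the only child.

Suppose that the decoder has reached the correct node at level $j$. Except with probability $\rho_j$, the value it computes is within $2\lambda_j$ of the correct $V_j$. The other children are at least $5\lambda_j$ away from that $V_j$. By (9), the first mistake thus occurs at level $j$ with probability at most $L^\eta/L_{j+1}$.

There is a surjection $\Gamma:[0,1]\to[0,1]^m$ with $|\Gamma(\tau)-\Gamma(\tau')|\le C|\tau-\tau'|^{1/m}$, namely the Peano curve [15]. List the leaves in depth-first order and assign to them consecutive intervals of length $1/M$. Encode $v$ by the leaf whose interval contains the smallest preimage of $v$. Decode a leaf as the image of the midpoint of its interval.

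By (10), a first mistake at level $j$ causes a squared error of at most
$$C\big(L_j^{m/2}/M\big)^{2/m}\le CL_jL^{-1+6\eta}.$$
Without mistakes, the squared error is at most $CL^{-1+6\eta}$. For every $v$ and large $J_0$, we conclude that
$$\mathbb E|\hat v-v|^2\le CL^{-1+6\eta}(1+J\Lambda L^\eta)\le L^{-1+8\eta}.\qquad\blacksquare$$

### C. Total error

We now prove Theorem 1(b), using a Bayesian Cramér–Rao argument in the manner of [16].

Let $\zeta$ range over the closed linear span of the coordinates of the process $x$, and put $\varphi(t)=\mathbb E[\zeta x(t)]$. For $b\in\mathbb R^c$,
$$b^\top P_\Pi b=\max_\zeta\Big\{2b^\top\varphi(1)-\mathbb E\zeta^2-\int_0^1\varphi^\top H^\top\Pi H\varphi\,dt\Big\}. \tag{11}$$
Indeed, the integral defines a positive operator $\mathcal B$ on this Hilbert space, and the posterior covariance operator is $(I+\mathcal B)^{-1}$. The maximizer is $(I+\mathcal B)^{-1}$ applied to $b^\top x(1)$. In particular, it satisfies $\mathbb E\zeta^2\le C|b|^2$, where constants now depend on the model but not on $\Pi$.

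Fix $\delta>0$. We may assume $\eta<1$. Take $\Lambda$ from Proposition 1 with parameter $\eta/16$, and let $L$ be the largest power of $\Lambda$ not exceeding $N/\ln N$. For large $N$ we have $L^{-1+\eta/2}<N^{-1+\eta}$. Proposition 1 with $m=r+1$ then gives
$$\operatorname{tr}A_{i,i+L}<r+\delta\quad\text{almost surely}. \tag{12}$$
For $r=d$, this holds trivially.

Split the $N$ steps into blocks of length $L$ and possibly one shorter block. On the time interval corresponding to a block $(i,k]$, set $\bar\Pi(t)=\mathbb EA_{i,k}$. Let $\mathcal C$ be generated by $x(\cdot)$ and the readouts at the block ends, and define
$$\Xi=\zeta-N^{-1/2}\sum_{k=1}^N\big(H\varphi(k/N)\big)^\top g_k .$$
This variable is jointly Gaussian with the measurements and uncorrelated with each of them. It is therefore independent of $\tilde x$. The error $\epsilon=b^\top(x(1)-\tilde x)$ is $\mathcal C$-measurable and satisfies $\mathbb E[\epsilon\,\Xi]=b^\top\varphi(1)$. Hence
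$$\mathbb E\epsilon^2\ge2b^\top\varphi(1)-\mathbb E\big[(\mathbb E[\Xi\mid\mathcal C])^2\big]. \tag{13}$$

We have $|\varphi(t)-\varphi(t')|^2\le C|t-t'|\,\mathbb E\zeta^2$, and $L/N\to0$. Freezing $\varphi$ on each block thus changes $\Xi$ by $o(1)\|\zeta\|_{L^2}$ in $L^2$. After freezing, (1) expresses $\mathbb E[\Xi\mid\mathcal C]$ as $\zeta$ minus a sum of martingale differences orthogonal to $\zeta$. This gives
$$\mathbb E\big[(\mathbb E[\Xi\mid\mathcal C])^2\big]=\mathbb E\zeta^2+\int_0^1\varphi^\top H^\top\bar\Pi H\varphi\,dt+o(1)\,\mathbb E\zeta^2, \tag{14}$$
uniformly over $\zeta$ and over filters.

Set $\Pi=\frac r{r+\delta}\bar\Pi$ on the full blocks and $\Pi=0$ on the shorter block. By (12), $\Pi\in\mathcal P_r$, and $\bar\Pi-\Pi\preceq\delta I$ on the full blocks. Inserting the maximizer of (11) into (13) and (14) yields
$$b^\top\Sigma_Nb\ge b^\top P_\Pi b-(C\delta+o(1))|b|^2 .$$
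The schedule $\Pi$ does not depend on $b$. Letting $\delta\to0$ sufficiently slowly proves (b). $\blacksquare$

### D. A filter that attains the bound

We now prove Theorem 1(a). For $r=0$, take $\tilde x=0$. Otherwise, fix $\Pi\in\mathcal P_r$ and a tolerance $\beta>0$.

*Reduction to finitely many sums.* The Kalman–Bucy estimate for $\Pi$ is a linear functional of its observations, with weight $G(t)\Pi(t)^{1/2}$ for a continuous matrix function $G$. Its error covariance is
$$\operatorname{Cov}\Big(x(1)-\int_0^1G\Pi Hx\,dt\Big)+\int_0^1G\Pi G^\top dt. \tag{15}$$
This expression is continuous under weak-* convergence of bounded $\Pi$, and under uniform convergence of $G$. By fast time sharing, as in [13], $\Pi$ is a weak-* limit of step functions whose values are projections of rank at most $r$.

We can therefore choose finitely many intervals $I_l$, matrices $G_l$, and $d\times r$ matrices $U_l$ whose nonzero columns are orthonormal, such that (15) is at most $P_\Pi+\beta I$ when $G=G_l$ and $\Pi=U_lU_l^\top$ on $I_l$. Put
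$$s_l=\frac1N\sum_{k/N\in I_l}U_l^\top y_k\in\mathbb R^r .$$
Since $U_lU_l^\top$ is a projection, the error covariance of $\sum_lG_lU_ls_l$ converges to this value of (15). It suffices to recover every $s_l$ with arbitrarily small mean squared error.

*An unbiased register.* Choose a storage code with worst-case error $\varepsilon_N=o(1/N)$. We remove its bias by subtractive dithering [17]. Let $\mu$ be the mean of $\hat v-v$ for uniform $v$, and let $\omega_k$ be independent and uniform on $[0,1)^r$. To store a point $\theta$ of the torus $(\mathbb R/\mathbb Z)^r$, encode $\theta+\omega_k$ modulo 1. On reading, subtract $\omega_k+\mu$ from the decoded value.

The encoded point is uniform and independent of the data and the past. The result is thus $\theta+n_k$ modulo 1, where the $n_k$ are independent, centered, and satisfy $\mathbb E|n_k|^2\le\varepsilon_N$. Their sum over any interval has second moment at most $N\varepsilon_N\to0$.

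*The filter.* Fix a range $B\ge1$ and a grid of spacing $\beta'<1$ in $[-B,B]^r$. Index all tuples of quantized completed sums by $h\in\{0,\dots,M-1\}$, where $M$ does not depend on $N$.

At the start of $I_l$, set the register to $(h/M,0,\dots,0)$. At each step of $I_l$, add $U_l^\top y_k/(4BMN)$ modulo 1. At the end of the interval, the register holds
$$(h/M,0,\dots,0)+\frac{s_l}{4BM}+\sum_kn_k\pmod 1 .$$
If $|s_l|_\infty\le B$ and $|\sum_kn_k|_\infty<\beta'/(4BM)$, this determines $h$ exactly and each coordinate of $s_l$ to within $\beta'$. The filter then quantizes $s_l$ and updates $h$. Otherwise, it continues with some tuple of grid values.

The recovered values $\hat s_l$ are bounded by $B$ in each coordinate, and the $s_l$ are Gaussian with bounded variances. Taking $B$ large, $\beta'$ small, and then $N$ large makes $\sum_l\mathbb E|\hat s_l-s_l|^2$ arbitrarily small. Some fixed dither sequence does at least as well as the average, so no shared randomness is needed. The output $\sum_lG_lU_l\hat s_l$ then has error matrix at most $P_\Pi+2\beta I$. Letting $\beta\to0$ sufficiently slowly proves (a). $\blacksquare$

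## IV. Energy Optimization

We now minimize the memory energy over all filters, for a fixed target $D$:
$$E^\star(N,D)=\inf\{E:\ \text{some filter over }\mathcal M_E\text{ has }\operatorname{tr}\Sigma_N\le D\}. \tag{Problem 1}$$
No energy is needed if $D\ge D_0$. The problem is infeasible for large $N$ if $D<D_d$.

### A. Optimization for an arbitrary technology

Let $E_r(\varepsilon)=\inf\{E:\Delta_r(\mathcal M_E)\le\varepsilon\}$ be the energy needed to store $r$ real values once.

**Corollary 1.** *Suppose that $D_r<D<D_{r-1}$. For every $\eta>0$ and all sufficiently large $N$,*
$$E_r(N^{-1+\eta})\le E^\star(N,D)\le E_r\Big(\frac1{N\ln N}\Big).$$

*Proof.* If the left inequality failed along a subsequence, Theorem 1(b) with $r-1$ in place of $r$ would give $D\ge D_{r-1}$. If the right inequality failed along a subsequence, we could choose budgets strictly between its two sides. Theorem 1(a) would then give filters that meet the target with less energy than $E^\star$. $\blacksquare$

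Both bounds depend on the model and the target only through the integer $r$.

### B. Optimization for specific cells

Recall that $\gamma_1=3$ and $\gamma_r=(1+\sqrt{r/2})^2$ for $r\ge2$. For bit-flip cells, let
$$\kappa=\max_{e\ge e_{\rm thres}}\frac{\ln2-h_2(\exp(-ae))}e$$
be the capacity per unit energy, where $h_2$ is the binary entropy in nats. When $e_{\rm thres}\le2.8/a$, we have $\kappa\approx0.166\,a$.

**Corollary 2.** *Suppose that $D_r<D<D_{r-1}$, and let $N\to\infty$.*

1. *For Gaussian cells, $E^\star(N,D)=(\gamma_r/a+o(1))\ln N$.*
2. *For bit-flip cells,*
$$\Big(\frac r{2\kappa}-o(1)\Big)\ln N\le E^\star(N,D)\le\Big(\frac{\gamma_r}\kappa+o(1)\Big)\ln N .$$
3. *For a reliable memory, the minimum number of bits is $(r/2+o(1))\log_2N$.*

This follows from Corollary 1 and the estimates of $E_r$ in the Appendix. The ratio of the two bounds in part 2 tends to one as $r$ grows.

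## V. Examples

### A. Position and velocity tracking

The tracking problem of [3] corresponds to
$$F=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}1&0\end{bmatrix},$$
so that $d=1$. Consider Gaussian cells with budget $(\gamma/a)\ln N$. For $\gamma<3$, the optimal error converges to the prior error $D_0$. For $\gamma>3$, it converges to the Kalman–Bucy error $D_1$.

We can compare this with the fixed-point implementation of [3], using its error model and the nominal Kalman gains. Each step injects rounding noise of variance proportional to $4^{-m}$, where $m$ now denotes the number of fractional bits. It also injects memory noise of variance $\sum_b4^b\exp(-ae_b)$. Both accumulate over order $N$ steps, so a bounded error requires
$$m\ge\tfrac12\log_2N-O(1),\qquad ae_b\ge\ln N+b\ln4-O(1).$$
Summing over the fractional bits gives at least $(1-o(1))(\ln N)^2/(2a\ln4)$ per stored word. By Corollary 2, the same bit-flip cells need only order $\ln N$ once the representation is free.

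### B. A planar random walk

Take $c=d=2$, $F=0$, $P_0=0$ and $H=Q=I$. By (11), $\operatorname{tr}P_\Pi$ is convex and nonincreasing in $\Pi$. Rotational symmetry then shows that $\Pi=(r/2)I$ is optimal, which gives
$$D_r=2\sqrt{2/r}\,\tanh\sqrt{r/2},\qquad r=1,2 .$$
With Gaussian cells and budget $(\gamma/a)\ln N$, the limiting error is as follows.

| Budget | Combinations observed at a time | Limiting error |
|---|---|---|
| $\gamma<3$ | 0 | $2$ |
| $3<\gamma<4$ | 1 | $1.722$ |
| $\gamma>4$ | 2 | $1.523$ |

## VI. Conclusion

We characterized the limiting final error of finely sampled linear Gaussian filtering with an arbitrary unreliable memory, outside transition windows. The memory matters only through the number of real values it can hold for one step with error about $1/N$. As a result, the energy–error trade-off is a staircase, whose levels come from sensor scheduling and whose steps come from one-step storage.

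The results are asymptotic and do not count the energy of encoding and decoding. We have not determined the error inside the transition windows, nor the exact constant for bit-flip cells. Corollary 1 reduces the latter question to a storage problem without dynamics.

## Appendix

### A. Upper bounds on $E_r$

Quantize $[0,1]^r$ into $M=\lceil\varepsilon^{-1/2}\rceil^r$ cubes, and store the index in $n$ identical cells of energy $e$. By the random coding bound with expurgation [18, Sec. 5.6], for each $0<s\le1$ there is a code with maximal error probability at most $4M^s\exp(-nE_0(s))$, where $E_0$ is Gallager's function. The mean squared error is then $O(\varepsilon)$ provided that $nE_0(s)\ge(1+sr/2)\ln(1/\varepsilon)$.

Suppose that $E_0(s)\ge\kappa'e\,s/(1+s)$. Since
$$\min_{0<s\le1}(1+s)(1/s+r/2)=\gamma_r,$$
we obtain $E_r(\varepsilon)\le(\gamma_r/\kappa'+o(1))\ln(1/\varepsilon)$.

For Gaussian cells written with $\pm\sqrt e$, the inequality $\cosh y\le\exp(y^2/2)$ gives
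$$E_0(s)\ge ae+\tfrac12\ln\Big(1-\frac{2ae}{1+s}\Big).$$
Taking $e$ small allows any $\kappa'<a$.

For a bit-flip cell with flip probability $(1-\lambda)/2$, we have $E_0(s)=-(1+s)\psi\big(1/(1+s)\big)$, where
$$\psi(\alpha)=\ln\frac{(1+\lambda)^\alpha+(1-\lambda)^\alpha}2 .$$
Here $\psi(0)=\psi(1)=0$, and $\psi'(1)$ is the capacity of the cell. Also $\psi'''\le0$ on $[0,1]$, since $\psi$ is a linear function plus $\ln\cosh(\alpha\operatorname{artanh}\lambda)$. Hermite interpolation at $0,1,1$ gives $\psi(\alpha)\le-\alpha(1-\alpha)\psi'(1)$. Choosing the energy that attains $\kappa$ allows $\kappa'=\kappa$.

For a reliable memory, $\lceil\log_2M\rceil$ bits suffice.

### B. Lower bounds on $E_r$

For uniform $v$, the Shannon lower bound gives $I(v;w)\ge\frac r2\ln(1/\varepsilon)-O(1)$. This mutual information is at most $\kappa E$ for bit-flip cells, and at most $\ln2$ per bit for a reliable memory. This proves the lower bounds in parts 2 and 3 of Corollary 2.

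For Gaussian cells and $r=1$, Burnashev's theorem [11] states that the optimal worst-case mean squared error is $\exp(-(1+o(1))aE/3)$; see [19, Sec. I] for this normalization. We include a derivation for $r\ge2$.

Suppose that, for some $\alpha>0$ and arbitrarily large $\theta$, there are codes with error at most $\exp(-\theta)$ and $aE\le(1-\alpha)\gamma_r\theta$. Let $v$ be uniform and put $X=\sqrt{2a}\,z(v)$, so that the normalized readout is $X$ plus standard Gaussian noise. Set
$$\beta=\frac{\sqrt{r/2}}{1+\sqrt{r/2}},\qquad\text{so that}\qquad\beta^2\gamma_r=\frac r2,\qquad\frac{(1-\beta)^2}{\beta^2}=\frac2r .$$
Fix an integer $J>2/\alpha$ and let $n=\lfloor\exp(\theta/(2J))\rfloor$. Let $M_j$ be the grid cube of side $n^{-j}$ containing $v$. Consider the weaker observation $Y_t=\beta tX+B_t$ on $[0,1]$, where $B$ is a standard Brownian motion, and define
$$\hat X^j_t=\mathbb E[X\mid M_j,Y_{[0,t]}],\qquad R_j=\frac12\int_0^1|X-\hat X^j_t|^2dt\le4aE .$$
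Below, $o(\theta)$ is meant in probability. The likelihood ratio formula for signals in white noise [20, Ch. 7] gives
$$\iota_j:=\ln\frac{p(Y\mid v)}{p(Y\mid M_j)}=\beta^2R_j+\beta\int_0^1(X-\hat X^j_t)\cdot dB_t=\beta^2R_j+o(\theta).$$
We show by induction that
$$\iota_j\le(1-\alpha-j/J)\,r\theta/2+o(\theta). \tag{16}$$

For $j=0$, the log-density of $Y$ given $v$, relative to Wiener measure, is at most $\beta^2aE+o(\theta)$. The unconditional log-density is at least $-o(\theta)$. This gives (16).

Assume (16) for some $j<J$. Then $(1-\beta)^2R_j\le(1-\alpha-j/J)\theta+o(\theta)$. Apply the decoder of the code to
$$\tilde Y=Y_1+(1-\beta)\int_0^1\hat X^j_t\,dt,$$
which is a function of $(M_j,Y)$. By Girsanov's theorem, $(v,\tilde Y)$ has the law of the true input and readout under the measure with density
$$\exp\Big((1-\beta)\int_0^1(X-\hat X_t^j)\cdot dB_t-(1-\beta)^2R_j\Big).$$
Under that measure, $|\hat v-v|>n^{-j-1}$ has probability at most $\exp(-(1-(j+1)/J)\theta)$. Under the original measure, its probability is therefore at most $\exp((1/J-\alpha/2)\theta)+o(1)$, which tends to zero.

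Thus, with probability tending to one, $M_{j+1}$ lies in a list of at most $4^r$ cubes determined by $(M_j,Y)$, and hence has posterior probability at least $1/\theta$. By Bayes' rule,
$$\iota_j-\iota_{j+1}=\ln\frac{\Pr(M_{j+1}\mid M_j,Y)}{\Pr(M_{j+1}\mid M_j)}\ge r\ln n-\ln\theta=\frac{r\theta}{2J}-o(\theta),$$
which proves (16) for $j+1$. At $j=J$, (16) contradicts $R_J\ge0$. Hence $E_r(\varepsilon)\ge(\gamma_r/a-o(1))\ln(1/\varepsilon)$. $\blacksquare$
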